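\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\hE}{\widehat{\mathbf{E}}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
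\newcommand{\Ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\disc}{\mathrm{disc}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Tev}{T_{\mathrm{ev}}}

\title{Robust Learning under Logconcave Distributions\\ via Density Increments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diakonikolas, Kane and Ma proved that a weak learner for distributions whose
low-degree moments look logconcave can be turned into an agnostic partial
learner for every logconcave marginal. We give a short proof of this theorem.

In place of a recursive partition of space, we find a single convex cell by a
density increment argument. In place of a recursive construction of subspaces,
we use one power series identity, which reduces the search for a moment
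discrepancy to maximizing tensors of small Frobenius norm. The booster is
projected gradient descent on the weights of one fixed sample.
\end{abstract}

\section{Introduction}

This paper simplifies a recent general method for learning with adversarial
label noise under logconcave distributions. We first recall what the method
achieves and how it was proved.

\paragraph{Multi-Index Models and Label Noise}
A $K$-multi-index model ($K$-MIM) is a function on $\R^d$ that is determined by
$K$ linear forms, such as an intersection of $K$ halfspaces. Polynomial
regression learns many such classes to error $\opt+\eps$ under logconcave
marginals, but the exponent of $d$ grows with $1/\eps$~\cite{KKMS08,KKM13}.
Diakonikolas, Kane and Ma~\cite{DKM26} obtained error $(1+c)\opt+\eps$ with an
exponent of $d$ that does not depend on $\eps$. They deduce this from their main
theorem, which converts a weak learner for moment-matching distributions into an
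agnostic learner, even when most examples carry no label.

\paragraph{The Existing Proof and Later Work}
The proof in~\cite{DKM26} has three layers. The first is Feldman's
booster~\cite{Fel10}. The second is a decision tree, built from two kinds of
splits and controlled by a potential summed over its leaves. The third finds a
direction of moment discrepancy through a $k$-level recursion over tensor-valued
polynomials, with regression and convex programming as subroutines. The
recursive partition was later adapted to marginals that are smooth with respect
to a Gaussian~\cite{DIKM26}. For a single halfspace, Zheng~\cite{Zhe26} gave a
proper constant-factor learner that runs in polynomial time. We know of no other
proof of the general theorem, which suggests the following question.

\begin{center}
\fbox{\emph{Can the general reduction be proved without either recursion?}}
\end{center}

\subsection{Our Results}

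We show that it can. Theorem~\ref{thm:main} is the main theorem
of~\cite{DKM26}, with the same assumptions, error and sample bound. The time
bound is also the same, except that we display the cost of evaluating weak
hypotheses, which is left uncharged there (Remark~\ref{rem:time}). As an
application we rederive the $(1+c)\opt+\eps$ learner for MIMs with sandwiching
polynomials (Theorem~\ref{thm:mim}).

\paragraph{Discussion}
We use no lemma of~\cite{DKM26}. The main proof has the same two geometric
inputs as theirs: the Carbery--Wright inequalities and a polylogarithmic bound
on the Poincar\'e constant. When $k$ moments are matched, our exhaustive search
takes place in dimension $O_{k,\Delta}(\log^{4k}(1/(\alpha\eps)))$; the
corresponding exponent in~\cite{DKM26} is $2^{O(k)}$. We do not treat their
extension to testable learning.

\subsection{Technical Overview}

The overall plan is that of~\cite{DKM26}: a booster reweights the data, and the
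weak learner is run on convex regions where the reweighting has not moved the
low-degree moments.

\paragraph{One Cell by Density Increment}
Let $\mu\le P$ be a reweighting of mass at least $a$, and let $s$ be a small
constant. We cut a convex set $R$ by halfspaces for as long as this raises
$\mu(R)/P(R)^{1-s}$ by a factor of $1+s$. The ratio starts at $a$ or more and
never exceeds $\mu(R)^s$. So there are few cuts, and $\mu(R)\ge a^{1/s}$
throughout. When no cut along a direction helps, both the bulk and the tails of
$\mu$ in that direction are controlled, and the moments match. One such cell is
enough. Either the weak learner succeeds on it, or the cell is noisy, and we
remove it and charge its mass to $\opt$. Restricting and then peeling in this
way is modeled on the density-restoring partitions of communication
complexity~\cite{GPW17}.

\paragraph{Discrepancies from a Quotient of Generating Functions}
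Divide the moment generating function of the reweighted cell by that of the
unweighted cell. Along any fixed direction, the moments nearly agree exactly
when the Taylor tensors of the quotient are small in that direction. These
tensors have small Frobenius norm, so they can be maximized by a spectral
projection and a search over a net. The tensors, their norm bound, the spectral
step and the idea of repeating it all appear in~\cite[Section~5]{DKM26}, where
the tensors are defined by duality. Our observation is that the one-directional
identity makes the recursion around them unnecessary. The generating function
form is the classical one for Appell polynomials, and it is also used in the
recent proofs of the KLS conjecture~\cite{BKL26,BK26}.

\paragraph{Boosting on a Fixed Sample}
As in~\cite{BCHM20}, we boost by running online gradient descent~\cite{Zin03} on
the example weights. The regret bound controls the hinge loss, and a random
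threshold, as in~\cite{KKMS08}, turns this into an error half as large. All
steps run on one sample, so the main arguments involve no estimation errors.
Generalization follows from the usual margin and compression arguments for
boosting.

\subsection{Organization}
Section~\ref{sec:setup} states the theorem. Section~\ref{sec:boost} gives the
booster, Section~\ref{sec:cell} implements one round of it, and
Section~\ref{sec:disc} finds moment discrepancies. Section~\ref{sec:proof}
completes the proof, and Section~\ref{sec:app} treats MIMs. Three routine
probability lemmas are proved in Appendix~\ref{app}.

\section{Setup and the Main Theorem}\label{sec:setup}

\paragraph{Notation}
We write $z_+=\max\{z,0\}$ and $\|p\|_{P,q}=(\E_P|p|^q)^{1/q}$. For a measure
$\mu$, the symbol $\mu_R$ denotes its restriction to $R$, normalized to mass
one. Logconcave distributions have densities, and logconcavity is preserved by
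marginals and by conditioning on convex sets. A distribution is
\emph{$c$-isotropic} if its mean has norm at most $c$ and its covariance has
eigenvalues in $[1-c,1+c]$. For a unit vector $\bu$, let
\[
\disc_{P,Q}(\bu)=\max_{1\le j\le k}
\bigl|\E_P(\bu\cdot\x)^j-\E_Q(\bu\cdot\x)^j\bigr|.
\]
For a symmetric tensor $\bB$, we write $\bB[\bu]$ for its contraction with $\bu$
in one index. Running times count real arithmetic operations, with
eigendecompositions taking polynomial time.

\paragraph{Partial Learning}
Let $D$ be a distribution on $\R^d\times\{0,\pm1\}$, where the label $0$ marks
an unclassified example. Put $W(D)=\Pr_D[y\ne0]$, and let $D_f$ be $D$
conditioned on $y\ne0$. For Boolean $h$, put
$\err_D(h)=\Pr_D[y\ne0,\ h(\x)\ne y]=W(D)\,\err_{D_f}(h)$, and let
$\opt_D(\cH)=\inf_{h\in\cH}\err_D(h)$.

\begin{definition}[Weak Learner {\cite[Definition~2.7]{DKM26}}]\label{def:weak}
An algorithm $\A$ is a \emph{$(k,\Delta,\beta,C)$-weak learner} for $\cH$ if the
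following holds. Give $\A$ an invertible affine map $L$ and i.i.d.\ examples
from a distribution $D'$ on $\R^d\times\{\pm1\}$ with $\opt_{D'}(\cH)\le1/C$.
Suppose the law $Q$ of $L(\x)$ has $\disc_{P^\circ,Q}(\bu)<\Delta$ for all unit
$\bu$, for some $1/2$-isotropic logconcave $P^\circ$. Then with probability at
least $99\%$, $\A$ returns $h$ with $\err_{D'}(h)\le1/2-\beta$.
\end{definition}

\begin{theorem}[From Weak Learning to Agnostic Partial Learning]\label{thm:main}
Let $\cH$ have a $(k,\Delta,\beta,C)$-weak learner $\A$ that uses $m\ge1$
examples and time $T$. There is an algorithm that, for any
$\alpha,\eps\in(0,1)$ and any $D$ with logconcave marginal $D_\x$ and
$W(D)\ge\alpha$, draws
$\beta^{-2}d^{O(k)}\poly_{k,\Delta}(1/(\alpha\eps))\,m$ examples and, with
probability at least $99\%$, outputs $\hat h$ with
\[
\err_{D_f}(\hat h)\le (C/2)\,\opt_{D_f}(\cH)+\eps .
\]
It runs in time
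$\beta^{-2}d^{O(k)}2^{\poly_{k,\Delta}(\log(1/(\alpha\eps)))}(T+\Tev)$, where
$\Tev$ is the time to evaluate one output of $\A$ on all the examples drawn.
\end{theorem}

\begin{remark}\label{rem:time}
Theorem~2.8 of~\cite{DKM26} has $T$ in place of $T+\Tev$. Their algorithm pays
the evaluation cost too: its booster evaluates each weak hypothesis on the
examples drawn after it, and their boosting result (Theorem~3.2) claims only a
time polynomial in the number of examples. With evaluations left uncharged, as
they are there, the two statements agree. We do not claim that $\Tev$ can be
removed for an arbitrary black box. It is absorbed by the other factors whenever
one evaluation costs $d^{O(k)}$ and
$1/\beta\le d^{O(k)}\poly_{k,\Delta}(1/(\alpha\eps))$, as in the applications
of~\cite{DKM26}.
\end{remark}

\paragraph{Parameters}
Raising $k$ or lowering $\Delta$ only weakens the assumption, so let $k\ge4$ and
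$\Delta\le1$. Let $s\le1/100$ be a sufficiently small positive constant
depending on $k$ and $\Delta$. Let $a\le s$ be a sufficiently small constant
multiple of $s\alpha\eps$, rounded so that $1/a$ is an integer. Set
\[
\delta=2^{-k}\Delta/1000,\qquad \rho=a^{1/s},\qquad
r=\lceil(2/s)\ln(1/a)\rceil,\qquad \gamma=\beta\rho .
\]
We draw one sample $S$ of $n$ examples. Averages over $S$ are written $\hE$, and
$\hP$ is the empirical distribution of $\x$. A \emph{cell} is an intersection of
at most $r$ open halfspaces.

\paragraph{What We Need from the Sample}
Call $P$ \emph{nearly logconcave} if there is a logconcave $P^\circ$ such that
\begin{equation}\label{eq:near}
|\E_P\,p_+-\E_{P^\circ}\,p_+|\le a\,\E_{P^\circ}|p|
\qquad\text{for all polynomials $p$ of degree at most $4k$.}
\end{equation}
This property is affine invariant. Call $S$ \emph{good} if $\hP_R$ is nearly
logconcave for every cell $R$ with $\hP(R)\ge\rho$.

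\begin{lemma}\label{lem:sample}
If $n\ge n_0=d^{O(k)}\poly_{k,\Delta}(1/a)$, then $S$ is good with probability
at least $0.999$.
\end{lemma}

\begin{lemma}\label{lem:inherit}
A nearly logconcave $P$ has nonsingular covariance. If $P$ is also isotropic,
then the following hold for all unit $\bu$ and all polynomials $p$ of degree at
most $k$.
\begin{enumerate}
\item[(i)] $P^\circ$ is $3a$-isotropic, $\E_P(\bu\cdot\x)^{4k}=O_k(1)$, and
$\disc_{P^\circ,P}(\bu)=O_k(a)$.
\item[(ii)] If $p$ depends only on a $\nu$-dimensional projection, then
$\Var_P\,p\le O(\log2\nu)\,\E_P\|\nabla p\|^2$.
\item[(iii)] If $Q\le P/a$ is a distribution, then
$\E_Q\,p\le O_k(\log^k(1/a))\,\|p\|_{P,2}$.
\end{enumerate}
\end{lemma}

Call $Q$ \emph{regular} if, in some affine coordinates, there is a
$\delta$-isotropic logconcave $P^\circ$ with $\disc_{P^\circ,Q}(\bu)\le\delta$
for all unit $\bu$. On regular marginals the weak learner can find its own
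coordinates.

\begin{lemma}\label{lem:whiten}
There is an algorithm $\A'$ that uses $m'=m+O(d^2)$ examples and time
$T+\poly(d)$, and has no other input, with the following guarantee. If $D'_\x$
is regular and $\opt_{D'}(\cH)\le1/C$, then with probability at least $0.98$ it
returns $h$ with $\err_{D'}(h)\le1/2-\beta$.
\end{lemma}

\section{Boosting by Gradient Descent on the Weights}\label{sec:boost}

A \emph{weighting} is a function $w:S\to[0,1]$ that vanishes where $y=0$. Let
$\eta=a\gamma^2/4$ and $N=\lceil1/(a\eta)\rceil$. The booster starts from
$w_1=0$. In round $t\le N$ it receives a function $g_t:\R^d\to\{0,\pm1\}$, and
on each example with $y\neq0$ it sets
\[
z_t=1-y\,g_t(\x)/\gamma,\qquad w_{t+1}=\mathrm{proj}_{[0,1]}(w_t+\eta z_t).
\]
Its output is $F=(N\gamma)^{-1}\sum_{t}g_t$.

\begin{lemma}[Regret Bound]\label{lem:boost}
For any $g_1,\dots,g_N$, we have
$\hE[\,|y|(1-yF)_+]\le\frac1N\sum_t\hE[w_tz_t]+a$.
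\end{lemma}

\begin{proof}
Fix an example with $y\ne0$, and let $u\in\{0,1\}$. Projection does not increase
the distance to $u$, and $|z_t|\le2/\gamma$. Hence
\[
(w_{t+1}-u)^2\le(w_t-u)^2+2\eta z_t(w_t-u)+4\eta^2/\gamma^2 .
\]
Sum over $t$ and divide by $2\eta N$. The average of the $z_t$ is $1-yF$, so
\[
u(1-yF)\le\frac1N\sum_tw_tz_t+\frac1{2\eta N}+\frac{2\eta}{\gamma^2}
\le\frac1N\sum_tw_tz_t+a .
\]
Now maximize over $u$ and average over $S$.
\end{proof}

\section{Weak Partial Learning, One Cell at a Time}\label{sec:cell}

By Lemma~\ref{lem:boost}, each round should make $\hE[w_tz_t]$ small. Fix any
$h^*\in\cH$, and let $\hat e=\hE[\Ind\{y\ne0,\ h^*(\x)\ne y\}]$. This section
proves the following.

\begin{theorem}[One Round]\label{thm:round}
Let $S$ be good and let $w$ be a weighting. The output $g$ of
Algorithm~\ref{alg:round} always satisfies $\hE[w(1-yg/\gamma)]\le1$. With
probability at least $1-2a$, it satisfies $\hE[w(1-yg/\gamma)]\le C\hat e+a$.
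\end{theorem}

The main step is to find one heavy cell on which the weak learner applies.

\begin{lemma}[Density Increment]\label{lem:cell}
Let $S$ be good, and let $\mu\le\hP$ be a measure of mass at least $a$. In time
$n\,d^{O(k)}2^{\poly_{k,\Delta}(\log(1/a))}$, Algorithm~\ref{alg:cell} returns a
cell $R$ such that $\mu(R)\ge\rho$ and $\mu_R$ is regular.
\end{lemma}

\begin{algorithm}[ht]
\caption{\textsc{FindCell}$(\mu)$}\label{alg:cell}
\begin{algorithmic}[1]
\State $R\gets\R^d$.
\Loop
\State Let $P=\hP_R$ and $Q=\mu_R$, in coordinates where $P$ is isotropic.
\State Use Theorem~\ref{thm:disc} to find a unit $\bv$ with
$\max_{\bu}\disc_{P,Q}(\bu)\le O_k(\disc_{P,Q}(\bv)+\sqrt s)$.
\State For $z=\pm\bv\cdot\x$ and $1\le i\le a^{-2}$, let
$t_i=\min\{t:P(z\le t)\ge ia^2\}$. Call $\{z<t_i\}$ a \emph{test}.
\If{some test $J$ has $Q(J)>(1+s)P(J)^{1-s}$} $R\gets R\cap J$.
\Else\ \Return $R$.
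\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:cell}]
Let $\Psi(R)=\mu(R)/\hP(R)^{1-s}$. Initially $\Psi\ge a$. A cut by $J$
multiplies $\Psi$ by $Q(J)/P(J)^{1-s}>1+s$. Since $\mu(R)\le\hP(R)\le1$, after
$i$ cuts we have
\[
a(1+s)^i\le\Psi(R)\le\min\bigl\{\mu(R)^s,\ \mu(R)/\hP(R)\bigr\}\le1 .
\]
So at all times $i\le r$, $\mu(R)\ge\rho$ and $Q\le P/a$. In particular $P$ is
nearly logconcave, and Theorem~\ref{thm:disc} applies. Each quantile $t_i$ is
found by linear-time selection, and the time bound follows.

Now suppose the algorithm stops. Let $I$ be $\{z<t\}$ or $\{z\le t\}$, where
$z=\pm\bv\cdot\x$ and $t\in\R$. We claim that
\begin{equation}\label{eq:spread}
Q(I)\le P(I)+3s\qquad\text{and}\qquad Q(I)\le3\sqrt{P(I)} .
\end{equation}
We may assume $P(I)<1$. For the least $i$ with $ia^2>P(I)$, the test
$J=\{z<t_i\}$ contains $I$, and its mass $u=P(J)$ is at most $P(I)+a^2$. The
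stopping rule gives $Q(I)\le(1+s)u^{1-s}$. By the weighted AM--GM inequality
$u^{1-s}\le u+s$, so $Q(I)\le u+2s$, which gives the first bound. If
$P(I)\ge a^2$, the second bound follows from $Q(I)\le2\sqrt u$. Otherwise it
follows from $Q(I)\le P(I)/a$.

Apply the first bound to $I$ and to its complement, and combine the second with
$\E_Pz^{4k}=O_k(1)$. For all $t>0$ this gives
$|Q(z>t)-P(z>t)|\le O_k(\min\{s,t^{-2k}\})$. Hence for $j\le k$,
\[
|\E_Qz^j-\E_Pz^j|\le O_k(1)\int_0^\infty t^{j-1}\min\{s,t^{-2k}\}\,dt
=O_k(\sqrt s),
\]
as one sees by splitting the integral at $t=s^{-1/(2k)}$. By the choice of
$\bv$, we get $\disc_{P,Q}(\bu)=O_k(\sqrt s)$ for every unit $\bu$. By
Lemma~\ref{lem:inherit}(i), the same holds with the $3a$-isotropic logconcave
$P^\circ$ in place of $P$. Thus $Q$ is regular once $s$ is small enough in terms
of $k$ and $\Delta$.
\end{proof}

\begin{algorithm}[ht]
\caption{\textsc{OneRound}$(w)$}\label{alg:round}
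\begin{algorithmic}[1]
\State $Z\gets\R^d$.
\While{$\hE[w\Ind_Z]\ge a$}
\State $R\gets\textsc{FindCell}(\mu)$, where $\mu(E)=\hE[w\Ind_{Z\cap E}]$.
\State Run $\A'$ independently $b=\lceil\ln(1/a)\rceil$ times on the
distribution $D'\propto w\Ind_{Z\cap R}$ on $S$.
\If{some output $h$ has $\err_{D'}(h)\le1/2-\beta$}
\Return $g=h\,\Ind_{Z\cap R}$.
\EndIf
\State $Z\gets Z\setminus R$.
\EndWhile
\State \Return $g=0$.
\end{algorithmic}
\end{algorithm}

To sample from $D'$, each round has its own list of
$M=\lceil bm'/(a\rho^2)\rceil$ independent uniform indices into $S$, drawn in
advance. The round reads the list once, accepting each indexed example with
probability $w\Ind_{Z\cap R}$. If the list runs out, the round returns $g=0$.

\begin{proof}[Proof of Theorem~\ref{thm:round}]
If the output is $h\Ind_{Z\cap R}$, then $\hE[wyg]\ge2\beta\rho\ge\gamma$, and
so $\hE[w(1-yg/\gamma)]\le0$. If the output is $0$, that quantity equals
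$\hE w\le1$. It remains to show that the output $0$ is unlikely when
$\hE w>C\hat e+a$.

First let the list be infinite. The pieces $Z\cap R$ are disjoint and each has
weight at least $\rho$, so there are at most $1/\rho$ of them. Call a piece
\emph{clean} if $\err_{D'}(h^*)\le1/C$. If the loop ends without meeting a clean
piece, then summing over the pieces gives
\[
\hE w-a\le C\,\hE[w\Ind\{h^*(\x)\ne y\}]\le C\hat e .
\]
At the first clean piece, Lemmas~\ref{lem:cell} and~\ref{lem:whiten} show that
the algorithm returns $h\Ind_{Z\cap R}$ except with probability $0.02^b\le a$.
Finally, at most $bm'/\rho^2$ list entries are read in expectation. By Markov's
inequality, more than $M$ are needed with probability at most $a$.
\end{proof}

\section{Finding Moment Discrepancies via Generating Functions}\label{sec:disc}

We now supply the direction used in Algorithm~\ref{alg:cell}.

\begin{theorem}[Discrepancy Finder]\label{thm:disc}
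Let $P$ be finitely supported, isotropic and nearly logconcave, and let
$Q\le P/a$ be a distribution. Given the moments of $P$ and $Q$ up to order $k$,
one can compute in time $d^{O(k)}+2^{\poly_{k,\Delta}(\log(1/a))}$ a unit vector
$\bv$ with $\max_{\bu}\disc_{P,Q}(\bu)\le O_k(\disc_{P,Q}(\bv)+\sqrt s)$.
\end{theorem}

Define symmetric tensors $\bH_j(\x)$ and $\bT_j$ by expanding at $\bt=0$:
\begin{equation}\label{eq:appell}
\frac{e^{\bt\cdot\x}}{\E_{\x'\sim P}\,e^{\bt\cdot\x'}}
=\sum_{j\ge0}\bH_j(\x)\cdot\bt^{\otimes j},\qquad \bT_j=\E_Q\bH_j .
\end{equation}
The entries of $\bH_j$ are polynomials of degree at most $j$. We have $\bH_0=1$,
and $\E_P\bH_j=0$ for $j\ge1$. Division of power series computes
$\bT_1,\dots,\bT_k$ from the given moments in time $d^{O(k)}$. These tensors are
small on every subspace.

\begin{lemma}\label{lem:frob}
There is $\Lambda=O_k(\log^k(1/a))$ such that, for $1\le j\le k$ and every
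subspace $V$ of dimension $\nu$, the orthogonal projection of $\bT_j$ onto
$V^{\otimes j}$ has Frobenius norm at most $\Lambda\nu^{1/4}$.
\end{lemma}

\begin{proof}
Let $\bB\in V^{\otimes j}$ be symmetric. Differentiating~\eqref{eq:appell} in
$\x$ gives $\partial_{\bu}(\bB\cdot\bH_j)=\bB[\bu]\cdot\bH_{j-1}$, first for
$\bB=\bt^{\otimes j}$ and then in general by linearity. In particular,
$\bB\cdot\bH_j$ depends only on the projection of $\x$ onto $V$. Let
$\mathbf e_1,\dots,\mathbf e_\nu$ be an orthonormal basis of $V$.
Lemma~\ref{lem:inherit}(ii) and induction on $j$ give
\[
\E_P(\bB\cdot\bH_j)^2\le O(\log2\nu)\sum_i\E_P(\bB[\mathbf e_i]\cdot\bH_{j-1})^2
\le O(\log2\nu)^j\,\|\bB\|_F^2 .
\]
Now let $\bB$ be the projection of $\bT_j$. By Lemma~\ref{lem:inherit}(iii),
\[
\|\bB\|_F^2=\E_Q[\bB\cdot\bH_j]
\le O_k\bigl(\log^k(1/a)\log^{k/2}(2\nu)\bigr)\|\bB\|_F .
\]
The lemma follows because $\log^{k/2}(2\nu)=O_k(\nu^{1/4})$.
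\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
Fix a unit $\bu$ and let $f(t)=\E_Pe^{t\bu\cdot\x}$. By~\eqref{eq:appell},
\[
\E_Qe^{t\bu\cdot\x}-\E_Pe^{t\bu\cdot\x}
=f(t)\sum_{j\ge1}(\bT_j\cdot\bu^{\otimes j})\,t^j .
\]
The Taylor coefficients of $f$ up to order $k$ are $O_k(1)$ by
Lemma~\ref{lem:inherit}(i). Since $f(0)=1$, so are those of $1/f$. Comparing
coefficients, before and after dividing by $f$, gives
\begin{equation}\label{eq:equiv}
\disc_{P,Q}(\bu)=\Theta_k\Bigl(\max_{1\le j\le k}|\bT_j\cdot\bu^{\otimes j}|\Bigr).
\end{equation}
So it suffices to maximize each $|\bT_j\cdot\bu^{\otimes j}|$ over the unit ball
to additive error $O_k(\sqrt s)$, and to return the best of the $k$ vectors
found.

Fix $j$, let $\nu_0=\lceil\Lambda^4/s^2\rceil$, and start with $V=\R^d$. While
$\nu=\dim V$ exceeds $\nu_0$, halve $V$ as follows. Let $\bB$ be the projection
of $\bT_j$ onto $V^{\otimes j}$. The quadratic form
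$\bu\mapsto\|\bB[\bu]\|_F^2$ on $V$ has trace $\|\bB\|_F^2$. Replace $V$ by the
span $V'$ of its top $\lfloor\nu/2\rfloor$ eigenvectors. Every discarded
eigenvalue is at most $2\|\bB\|_F^2/\nu$. Let $\bu\in V$ have norm at most $1$,
and let $\bu'$ be its projection onto $V'$. Changing one factor at a time,
\[
|\bB\cdot\bu^{\otimes j}-\bB\cdot(\bu')^{\otimes j}|
\le j\,\|\bB[\bu-\bu']\|_F\le k\sqrt{2/\nu}\,\|\bB\|_F\le2k\Lambda\nu^{-1/4}.
\]
These losses are dominated by a geometric series. In total, the maximum over the
unit ball of $V$ drops by $O(k\Lambda\nu_0^{-1/4})=O_k(\sqrt s)$.

On the unit ball of the final $V$, the objective is
$k\Lambda\nu_0^{1/4}$-Lipschitz by Lemma~\ref{lem:frob}. Searching a
$\nu_0^{-1/2}$-net of its unit sphere therefore loses another $O_k(\sqrt s)$. A
normalized grid gives such a net with $\nu_0^{O(\nu_0)}$ points.
\end{proof}

\begin{remark}
With the dimension-free Poincar\'e inequality of the
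preprints~\cite{BKL26,BK26}, the factor $\nu^{1/4}$ disappears, and one
eigendecomposition can replace the halving. Our proof does not use those
results.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The algorithm draws $S$ and runs the booster of Section~\ref{sec:boost} with
$g_t=\textsc{OneRound}(w_t)$. It outputs $\hat h=\sign(F-\theta)$, where
$\theta\in[-1,1]$ minimizes the error on $O(a^{-2})$ fresh examples. Let
\[
n_1=\bigl\lceil\max\{n_0,\ NM/a,\ (M+(dr/\rho)^2)/(a\gamma)^2\}\bigr\rceil .
\]
We take $n=n_1$ if $C\ge3000n_1$, and $n=10^7n_1/a^2$ otherwise. In both cases
$n=\beta^{-2}d^{O(k)}\poly_{k,\Delta}(1/a)\,m$. The event that $S$ is good, and
each of the four steps below, fails with probability at most $0.001$. The
constants in $O(a)$ are absolute.

\paragraph{The Comparator}
We may assume $C\,\opt_D(\cH)\le2$, since otherwise every hypothesis meets the
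error bound. Before drawing $S$, fix $h^*\in\cH$ whose error $e^*=\err_D(h^*)$
satisfies $Ce^*\le C\,\opt_D(\cH)+a\le3$. If $C\ge3000n_1$, then
$\Pr[\hat e>0]\le ne^*\le0.001$. Otherwise $\Var(C\hat e)\le3C/n\le a^2/1000$,
and Chebyshev's inequality applies. Either way,
$C\hat e\le C\,\opt_D(\cH)+2a$.

\paragraph{The Empirical Loss}
For good $S$, the expected fraction of rounds that violate the second bound of
Theorem~\ref{thm:round} is at most $2a$. By Markov's inequality the fraction is
$O(a)$, and in each such round $\hE[w_tz_t]\le1$. Let
$\lambda_F(\x,y)=|y|\min\{1,(1-yF(\x))_+/2\}$. Lemma~\ref{lem:boost} gives
$\hE\lambda_F\le(C/2)\hat e+O(a)$.

\paragraph{Generalization}
Condition on the $N$ index lists, on the examples they point to, and on the
random tapes for the at most $b/\rho$ calls to $\A'$ in each round. At most
$NM\le an$ examples are listed, and the others are still i.i.d.\ from $D$.

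Let $\cG_t$ consist of $0$ and all functions $h\Ind_E$ of the following form.
The hypothesis $h$ is the output of $\A'$ on some subsequence of the $t$-th list
with one of that round's tapes. The set $E$ is a cell minus a union of at most
$1/\rho-1$ cells. The conditioning determines $\cG_t$, and always
$g_t\in\cG_t$. There are at most $(b/\rho)2^M\le4^M$ choices of $h$. By Sauer's
lemma for halfspaces, the sets $E$ cut out at most $(q+1)^{(d+1)r/\rho}$ subsets
of any $q$ points. So the families $\{g=1\}$ and $\{g=-1\}$, for $g\in\cG_t$,
have VC dimension $O(M+(dr/\rho)^2)$.

By Fact~\ref{fact:vc}(a) and the choice of $n_1$, each $\cG_t$ has Rademacher
complexity $O(a\gamma)$ on the unlisted examples. Rademacher complexity is
additive over sums of classes. Hence $(N\gamma)^{-1}\sum_t\cG_t$, which contains
$F$, has complexity $O(a)$. Leaving out the listed examples changes
$\hE\lambda_F$ by $O(a)$. Fact~\ref{fact:vc}(b) now gives
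$\E_D\lambda_F\le\hE\lambda_F+O(a)$.

\paragraph{Rounding}
For uniform $\theta\in[-1,1]$, the mean of $\err_D(\sign(F-\theta))$ is exactly
$\E_D\lambda_F$. The thresholds of a fixed function have VC dimension one, so
the chosen $\theta$ gives $\err_D(\hat h)\le\E_D\lambda_F+a$.

\medskip
Together these steps give $\err_D(\hat h)\le(C/2)\opt_D(\cH)+O(a)$. Dividing by
$W(D)\ge\alpha$ proves the error bound. The algorithm makes at most
$Nb/\rho=\beta^{-2}\poly_{k,\Delta}(1/a)$ calls to each of \textsc{FindCell} and
$\A'$, and it evaluates each output of $\A'$ once on the examples. Since
$\Tev\ge n$, Lemma~\ref{lem:cell} gives the time bound. \qed

\section{Application to Multi-Index Models}\label{sec:app}

Let $\cH$ consist of functions $g(\mathbf W\x)$, where $\mathbf W$ has $K$
orthonormal rows. Say that $\cH$ has \emph{sandwiching degree} $\ell(c)$ if, for
every such $g$ and every logconcave distribution on $\R^K$, there are
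polynomials $p^l\le g\le p^u$ of degree at most $\ell(c)$ with
$\E[p^u-p^l]\le c$. The next result is Theorem~7.9 of~\cite{DKM26}, the formal
version of their Theorem~1.3.

\begin{theorem}[Robust Learning of MIMs]\label{thm:mim}
Let $c\in(0,1)$ and $\ell=\ell(c/6)$. Under a logconcave marginal with
$W(D)\ge\alpha$, error $(1+c)\opt_{D_f}(\cH)+\eps$ on $D_f$ is achievable with
probability $99\%$, using $d^{O(\ell)}\poly_{K,\ell,c}(1/(\alpha\eps))$ examples
and time $d^{O(\ell)}2^{\poly_{K,\ell,c}(\log(1/(\alpha\eps)))}$.
\end{theorem}

The weak learner is polynomial regression, analyzed by moment matching as
in~\cite{GKK23}.

\begin{fact}[{\cite[Theorem~5]{KKMS08}}; for the $L_1$ form see
{\cite[Theorem~2.2]{KM13}}]\label{fact:kkms}
Suppose each $h\in\cH$ is within $\sigma$ of a degree-$\ell$ polynomial in
$L_1(D'_\x)$. With $\poly(d^\ell/\xi)$ examples and time, $L_1$ regression
finds, with probability $99\%$, a degree-$\ell$ polynomial threshold function of
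error at most $\opt_{D'}(\cH)+\sigma+\xi$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:mim}]
Let $D'$, $L$ and $P^\circ$ be as in Definition~\ref{def:weak}, with $k=\ell$
and $C=2(1+c)$. The sandwiching property is affine invariant, so we work in the
coordinates $L(\x)$. Fix $h\in\cH$, and take sandwiching polynomials in its $K$
relevant orthonormal coordinates such that $p=p^u-p^l\ge0$ has
$\E_{P^\circ}p\le c/6$.

An isotropic logconcave density on $\R^K$ is at least $2^{-8K}$ on the centered
ball of radius $1/9$~\cite[Theorem~5.14]{LV07}. So the relevant marginal of
$P^\circ$ has density $\Omega_K(1)$ within distance $1/18$ of its mean, and that
mean has norm at most $1/2$. By equivalence of norms on polynomials of degree
$\ell$ in $K$ variables, the coefficients of $p$ are $O_{K,\ell}(c)$. By
polarization, the means of each monomial under $P^\circ$ and $D'$ differ by
$O_\ell(\Delta)$. For a small enough $\Delta=\Delta(K,\ell)$, we get
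$\E_{D'}|p^u-h|\le\E_{D'}p\le c/5$.

Since $1/C\le1/2-c/4$, Fact~\ref{fact:kkms} with $\xi=c/100$ gives an
$(\ell,\Delta,c/25,C)$-weak learner. Its outputs are evaluated in time
$d^{O(\ell)}$ per point. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{thebibliography}{BCHM20}
\small

\bibitem[BBL05]{BBL05} S.~Boucheron, O.~Bousquet, and G.~Lugosi.
Theory of classification: a survey of some recent advances.
\emph{ESAIM: Probability and Statistics}, 9:323--375, 2005.

\bibitem[BCHM20]{BCHM20} N.~Brukhim, X.~Chen, E.~Hazan, and S.~Moran.
Online agnostic boosting via regret minimization. In \emph{NeurIPS}, 2020.

\bibitem[BK26]{BK26} K.~Balasubramanian and S.~Kasiviswanathan.
A dimension-free bound on the Poincar\'e constant of isotropic log-concave
measures. arXiv:2610.07728, 2026.

\bibitem[BKL26]{BKL26} P.~Bizeul, B.~Klartag, and J.~Lehec.
Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture.
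arXiv:2610.05474, 2026.

\bibitem[CW01]{CW01} A.~Carbery and J.~Wright.
Distributional and $L^q$ norm inequalities for polynomials over convex bodies in
$\R^n$. \emph{Mathematical Research Letters}, 8(3):233--248, 2001.

\bibitem[DIKM26]{DIKM26} I.~Diakonikolas, G.~Iakovidis, D.~M. Kane, and M.~Ma.
Gaussian partitioning for reliable learning of multi-index models.
arXiv:2611.05264, 2026.

\bibitem[DKM26]{DKM26} I.~Diakonikolas, D.~M. Kane, and M.~Ma.
Robust learning of multi-index models under logconcave distributions via weak
partial learners. In \emph{FOCS}, 2026. arXiv:2610.41961.

\bibitem[Fel10]{Fel10} V.~Feldman.
Distribution-specific agnostic boosting. In \emph{ICS}, pages 241--250, 2010.

\bibitem[GKK23]{GKK23} A.~Gollakota, A.~R. Klivans, and P.~K. Kothari.
A moment-matching approach to testable learning and a new characterization of
Rademacher complexity. In \emph{STOC}, 2023.

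\bibitem[GPW17]{GPW17} M.~G\"o\"os, T.~Pitassi, and T.~Watson.
Query-to-communication lifting for BPP. In \emph{FOCS}, 2017.

\bibitem[KKM13]{KKM13} D.~Kane, A.~Klivans, and R.~Meka.
Learning halfspaces under log-concave densities: polynomial approximations and
moment matching. In \emph{COLT}, pages 522--545, 2013.

\bibitem[KKMS08]{KKMS08} A.~Kalai, A.~Klivans, Y.~Mansour, and R.~Servedio.
Agnostically learning halfspaces.
\emph{SIAM Journal on Computing}, 37(6):1777--1805, 2008.

\bibitem[Kla23]{Kla23} B.~Klartag.
Logarithmic bounds for isoperimetry and slices of convex sets.
\emph{Ars Inveniendi Analytica}, 2023. arXiv:2303.14938.

\bibitem[KM13]{KM13} A.~Klivans and R.~Meka.
Moment-matching polynomials. arXiv:1301.0820, 2013.

\bibitem[LV07]{LV07} L.~Lov\'asz and S.~Vempala.
The geometry of logconcave functions and sampling algorithms.
\emph{Random Structures \& Algorithms}, 30(3):307--358, 2007.

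\bibitem[Zhe26]{Zhe26} Z.~Zheng.
Proper agnostic learning of affine halfspaces under log-concave marginals.
arXiv:2611.04344, 2026.

\bibitem[Zin03]{Zin03} M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
In \emph{ICML}, 2003.
\end{thebibliography}

\appendix

\section{Probability Facts and Omitted Proofs}\label{app}

Below, $c_0$ is a universal constant.

\begin{fact}[{\cite[Theorems~7 and~8]{CW01}}]\label{fact:cw}
Let $P^\circ$ be logconcave, and let $p\ne0$ be a polynomial of degree at most
$j$, where $j\ge1$. For $q\ge1$ and $t>0$,
\[
\|p\|_{P^\circ,q}\le(c_0q)^j\|p\|_{P^\circ,1}
\qquad\text{and}\qquad
P^\circ\bigl(|p|\le t\|p\|_{P^\circ,2}\bigr)\le c_0j\,t^{1/j}.
\]
\end{fact}

\begin{fact}[\cite{Kla23}]\label{fact:poincare}
Let $P^\circ$ be logconcave on $\R^\nu$ with covariance $\Sigma$. Every
polynomial $p$ satisfies
$\Var_{P^\circ}\,p\le c_0\log(2\nu)\,\|\Sigma\|_{\mathrm{op}}\,
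\E_{P^\circ}\|\nabla p\|^2$.
\end{fact}

The Rademacher complexity of a class $\cG$ on $n$ examples is
$\E\sup_{g\in\cG}\frac1n\sum_i\sigma_ig(\x_i)$, where the $\sigma_i$ are
independent uniform signs.

\begin{fact}[see {\cite[Section~3]{BBL05}}]\label{fact:vc}
Consider $n$ i.i.d.\ examples.
\begin{enumerate}
\item[(a)] A family of sets of VC dimension at most $v$, where $v\ge1$, has
Rademacher complexity $O(\sqrt{v/n})$. With probability $0.9995$, all its
empirical frequencies are within $O(\sqrt{v/n})$ of the true probabilities.
\item[(b)] Let a class of functions $F$ have Rademacher complexity at most
$\xi$, and let a loss with values in $[0,1]$ be $1$-Lipschitz in $F(\x)$. With
probability $0.999$, the true loss of every $F$ exceeds its empirical loss by at
most $O(\xi+n^{-1/2})$.
\end{enumerate}
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
All polynomials here have degree at most $4k$. The sets $R\cap\{p>0\}$, with $R$
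a cell, have VC dimension $v=d^{O(k)}\poly_k(r)$. Let $\phi_1,\dots,\phi_B$ be
an orthonormal basis of the polynomials in $L_2(D_\x)$, so $B\le(d+1)^{4k}$. By
Fact~\ref{fact:vc}(a) and Markov's inequality, two things hold with probability
$0.999$: $\hP$ and $D_\x$ agree on these sets up to $\kappa=O(\sqrt{v/n})$, and
$\hE\sum_i\phi_i^2\le2000B$.

Scale $p$ so that $\|p\|_{D_\x,2}=1$. Then $\hE p^2\le2000B$ by Cauchy--Schwarz.
Integrating over the level sets $R\cap\{p>t\}$ gives
\[
\bigl|\hE[\Ind_R\,p_+]-\E_D[\Ind_R\,p_+]\bigr|
\le\int_0^\infty\min\{\kappa,\,2000B/t^2\}\,dt=:\xi=O(\sqrt{B\kappa}).
\]
Let $\hP(R)\ge\rho$, and let $P^\circ=(D_\x)_R$, which is logconcave. Using the
last bound for $p$ and for the constant $1$,
\[
|\E_{\hP_R}\,p_+-\E_{P^\circ}\,p_+|\le(\xi/\rho)\,(1+\E_{P^\circ}|p|).
\]
If $\xi\le\rho/2$, then $D_\x(R)\ge\rho/2$. By Fact~\ref{fact:cw},
$|p|\ge\Omega_k(\rho^{4k})$ outside a set of $D_\x$-mass $\rho/4$, so
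$\E_{P^\circ}|p|\ge\Omega_k(\rho^{4k})$. Thus~\eqref{eq:near} holds once $\xi$
is at most a small $k$-dependent multiple of $a\rho^{4k+1}$. This is the case
for $n\ge n_0=d^{O(k)}\poly_{k,\Delta}(1/a)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inherit}]
Let $p$ have degree at most $4k$. Applying~\eqref{eq:near} to $\pm p$ gives
$|\E_Pp-\E_{P^\circ}p|\le2a\E_{P^\circ}|p|$. If $p\ge0$, then~\eqref{eq:near}
says that $\E_Pp=(1\pm a)\E_{P^\circ}p$. Since $\Var\,p=\min_t\E(p-t)^2$, the
variances of a polynomial of degree at most $2k$ also agree up to a factor
$1\pm a$. In particular, $P$ has nonsingular covariance.

(i) The same comparisons, applied to $\bu\cdot\x$, show that $P^\circ$ is
$3a$-isotropic. By Fact~\ref{fact:cw}, $\E_{P^\circ}|\bu\cdot\x|^j=O_k(1)$ for
$j\le4k$. Applying the comparisons to $(\bu\cdot\x)^j$ gives the other two
claims.

(ii) Apply Fact~\ref{fact:poincare} to the $\nu$-dimensional marginal of
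$P^\circ$. Passing to $P$ changes each side by a factor $1\pm a$.

(iii) Let $p\neq0$, $q=\ln(1/a)$ and $\tau=e\|p\|_{P^\circ,q}$. Then
$\E_{P^\circ}(p-\tau)_+\le\tau^{1-q}\E_{P^\circ}|p|^q=a\tau$.
By~\eqref{eq:near},
\[
\E_Qp\le\tau+a^{-1}\E_P(p-\tau)_+\le2\tau+\E_{P^\circ}|p-\tau|\le4\tau .
\]
By Fact~\ref{fact:cw}, $\tau\le O_k(q^k)\|p\|_{P^\circ,2}\le O_k(q^k)\|p\|_{P,2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:whiten}]
The algorithm $\A'$ computes an affine map $L$ that makes its first $O(d^2)$
examples isotropic. It then runs $\A$, for at most $T$ steps, with $L$ and the
other $m$ examples. Work in the coordinates that witness regularity. There the
directional fourth moments are $O(1)$, because $k\ge4$. By Chebyshev's
inequality, with probability $0.99$ the empirical mean and second moment matrix
are within $0.01$ of the true ones in Frobenius norm. As $\delta\le0.001$, it
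follows that $L(\x)=\mathbf G\x+\mathbf b$, where $\|\mathbf b\|\le0.02$ and the
singular values of $\mathbf G$ lie in $[0.98,1.02]$. So $L$ maps $P^\circ$ to a
$1/2$-isotropic logconcave distribution. By the binomial theorem, all
discrepancies after applying $L$ are at most $1.04^k\delta<\Delta$. Hence
Definition~\ref{def:weak} applies.
\end{proof}

\end{document}
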